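\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\DF}{\Delta_{\mathrm F}}
\newcommand{\DL}{\Delta_{\mathrm L}}
\newcommand{\DC}{\Delta_{\mathrm C}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}

\begin{document}

\title{The Value of Time Stamps for the Age of Information in a Decentralized Network of Parallel Exponential Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Status updates that cross parallel queues reach the monitor out of order. A monitor that reads time stamps keeps the freshest update. The monitor in the model of Doncel and Assaad keeps the last one received, and so needs no time stamps. We ask how much Age of Information (AoI) this costs. We consider a Poisson source that uses probabilistic routing over $K$ heterogeneous M/M/1/1 queues with preemption in service, packet losses and fixed Poisson traffic from other sources. For a given routing, the worst-case ratio between the average AoI of the two monitors is exactly $(K+3)/4$. When the routing is optimized for each monitor, the ratio is at most $\sqrt{8/\pi}\approx1.596$ for every $K$ and all rates, and this constant is best possible. With the same construction, the system without time stamps is within a tight factor $2$ of any centralized controller of the source's updates that has time stamps and full state information but does not copy packets. Finally, no such constant exists for queues with a buffer of fixed size and no preemption in service: for a single source without losses, the worst-case ratio under optimal routing is of order $\sqrt K$.
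\end{abstract}

\section{Introduction}

The Age of Information (AoI) is the time elapsed since the generation of the update that a monitor currently holds \cite{KYG12}. It is used to evaluate systems, such as sensor networks, in which a remote observer needs a recent view of a changing process. Its average has been computed for many queueing models, often by the Stochastic Hybrid Systems (SHS) method \cite{YK19}. See \cite{survey} for a survey.

Parallel servers have received particular attention because packets can overtake each other. The authors in \cite{Kam16} treat two and infinitely many servers, \cite{Y18} treats preemptive servers that know which of them holds the oldest update, and \cite{BSS19} studies optimal scheduling. Queues fed by independent Poisson streams are analyzed in \cite{JZW21,BPV21}. In particular, \cite{JZW21} finds the best split of a source between two preemptive servers. More recent papers give the age distribution in the Erlang loss system \cite{AU26} and the average age with unreliable servers \cite{DKAN26}. In all of these works the monitor recognizes an obsolete update and ignores it. For this, the packets must carry time stamps or sequence numbers, and the monitor must compare them.

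Doncel and Assaad \cite{DA20} study a network that needs less. The packets are routed at random, the queues exchange no information, and the age is that of the \emph{last received} update. Their monitor thus behaves as a register that every delivery overwrites, and its age can jump upwards. They give SHS equations for two queues, and they use an upper estimate of the age to select the routing in larger systems. Upward jumps also appear in \cite{MADU25}, for a single server whose updates are already aged on arrival. To our knowledge, the two monitors have not been compared in parallel queues. We therefore ask: \emph{by what factor can time stamps reduce the average AoI, and can a good routing make up for their absence?}

\begin{table*}[t!]
\centering
\begin{tabular}{|l|l|c|l|}
\hline
Queues & Systems compared (without versus with time stamps) & Worst-case ratio & Result\\\hline
Preemptive, without buffer, & Same probabilistic routing & $(K+3)/4$ & Thm.~\ref{thm:given}\\\cline{2-4}
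with losses and fixed traffic & Best probabilistic routing for each monitor & $\sqrt{8/\pi}$ & Thm.~\ref{thm:main}, Prop.~\ref{prop:tight}\\\cline{2-4}
of other sources & Best probabilistic routing versus centralized control without copies & $2$ & Thm.~\ref{thm:central}, Prop.~\ref{prop:tight2}\\\hline
Fixed buffer, one source, no losses & Best probabilistic routing for each monitor & $\Theta(\sqrt K)$ & Thm.~\ref{thm:buffer}\\\hline
\end{tabular}
\caption{Ratios of average AoI. The worst case is taken over all rates and, in the second and third rows, also over $K$.}
\label{tab:summary}
\end{table*}

Our answers are collected in Table~\ref{tab:summary}. We follow one Poisson source through $K$ preemptive M/M/1/1 queues with losses, and the routing of the other sources is arbitrary but fixed. First, for a given routing, we show that each queue after the first can add a quarter of the age achieved with time stamps, and no more. This happens even when the queue carries a vanishing share of the traffic.

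Our main result is that a suitable routing removes this dependence on $K$. Under optimal routing, the worst-case ratio is exactly $\sqrt{8/\pi}$. The routing that we construct leaves some queues unused and loads the others heavily enough that preemption removes an update before it becomes stale. Besides, if the benchmark also has full state information and central control, the worst-case ratio only rises to $2$. Lastly, we show that the ratio is unbounded for the buffered queues of \cite{DA20}, which have no preemption in service.

Section~\ref{sec:model} defines the two monitors and Section~\ref{sec:given} compares them for a given routing. Section~\ref{sec:opt} deals with optimal routing and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{AoI With and Without Time Stamps}
\label{sec:model}

There are $n$ independent Poisson sources and $K$ parallel queues. Source $k$ has rate $\lambda_k$ and sends each update to queue $j$ with probability $p_{kj}$. The packet in service in queue $j$ is delivered at rate $\mu_j>0$ and is lost at rate $\theta_j\ge0$, all times being exponential and independent. Except in Section~\ref{sec:buffer}, the queues have no buffer, and an arrival from any source replaces the packet in service.

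We study source $1$ and write $\lambda=\lambda_1>0$. A \emph{routing} is a vector $\x$ of rates $x_j=\lambda p_{1j}\ge0$ with sum $\lambda$, and queue $j$ is \emph{used} if $x_j>0$. For source $1$, a preemption by another source has the same effect as a loss. We therefore set
$$
\gamma_j=\theta_j+\sum_{k>1}\lambda_kp_{kj},\quad m_j=\mu_j+\gamma_j,\quad \nu_j=x_j+m_j .
$$

The age at time $t$ is $t-U(t)$, where $U(t)$ is the generation time of the update of source $1$ that the monitor holds. With time stamps, this is the \emph{freshest} update delivered so far, and we denote the long-run average age by $\DF(\x)$. Without time stamps, it is the \emph{last} update delivered, and we denote the average by $\DL(\x)$. The system is ergodic, so both averages are stationary means. Clearly $\DF(\x)\le\DL(\x)$. We also define
$$
\DF^*=\inf_{\x}\DF(\x),\qquad \DL^*=\inf_{\x}\DL(\x).
$$

\begin{remark}
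The quantity $\DL$ follows the definition in \cite[Sec.~II]{DA20}. In our model, a delivery from another source never changes the age of source $1$. In the SHS tables of \cite{DA20}, such a delivery writes back an earlier content of the monitor, which makes a difference when $K>1$. The two models agree for a single source.
\end{remark}

\section{Average AoI of the Two Monitors for a Given Routing}
\label{sec:given}

By Poisson splitting, the queues are independent. We first describe one queue and then combine $K$ of them.

\subsection{The M/M/1/1 Queue}

The age distribution of a preemptive queue with several sources is known, see e.g. \cite{DoA20}. We give a short derivation because we need it jointly with the time since the last delivery.

Consider a used queue $j$ in steady state and its last delivered update of source $1$. Let $Y_j$ be the time since this update was delivered and $A_j$ the time since it was generated. We denote the tails of $A_j$ and $Y_j$ by $H_j$ and $G_j$, and their hazard rates by $h_j$ and $g_j$. Let
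$$
b_j=x_j\mu_j\le\nu_j^2/4,\qquad r_j=b_j/\nu_j .
$$

We drop the index $j$ for the derivation. The queue is driven by a Poisson process of rate $\nu$ with independent marks: arrival of source $1$ (rate $x$), potential delivery (rate $\mu$) and potential loss (rate $\gamma$). An update is delivered exactly when the event following its arrival is a potential delivery. Read the events backwards from the present, and stop the first time that a potential delivery is directly followed, in this reading, by an arrival. These two events are at distances $Y$ and $A$. Their ranks depend only on the marks, so $S=A-Y$ is exponential with rate $\nu$ and independent of $Y$.

The backward reading is a two-state Markov chain, which records whether the event just read is a potential delivery. It starts in the first state, it is absorbed at time $A$, and its subgenerator is
$$
\begin{pmatrix}-\mu&\mu\\ \gamma&-x-\gamma\end{pmatrix}.
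$$
Hence $H''+\nu H'+bH=0$ with $H(0)=1$ and $H'(0)=0$. With $\delta=\sqrt{\nu^2/4-b}$, this gives
$$
h(t)=\frac{b}{\nu/2+\delta\coth(\delta t)},
$$
where $\delta\coth(\delta t)$ means $1/t$ if $\delta=0$. We have $\delta\coth(\delta t)\ge\max(1/t,\delta)$. In particular $h\le\alpha$, where $\alpha=\nu/2-\delta$ is the smaller root of $(s-x)(s-\mu)-\gamma s$. This polynomial is nonpositive at $x$ and at $\mu$, so $\alpha\le\min(x,\mu)$.

Since $A=Y+S$, the density of $A$ is $\nu(H-G)$. Thus $G=H+H'/\nu$, and the differential equation yields $G'=-rH$. It follows that $g=b/(\nu-h)$, which lies between $r$ and $b/(\nu-\alpha)=\alpha$. We have shown the following.

\begin{proposition}\label{prop:one}
For each used queue, $A_j=Y_j+S_j$, where $S_j$ is exponential with rate $\nu_j$ and independent of $Y_j$. The density of $Y_j$ is $r_jH_j$, and
\begin{equation}
h_j(t)\le\frac{b_jt}{1+\nu_jt/2},\qquad r_j\le g_j(t)\le\min(x_j,\mu_j).
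\label{eq:hazards}
\end{equation}
\end{proposition}

\subsection{Parallel M/M/1/1 Queues}

In the rest of this section, sums, products and minima range over the used queues. With time stamps, the age is $\min_jA_j$, as is well known (see e.g. \cite{FCWN23}). Without them, it is $Y_J+S_J$, where $J$ is the index of the smallest $Y_j$. Let $G=\prod_jG_j$. Then $\Prob(J=j)=\int_0^\infty Gg_j\,dt$, and the $S_j$ are independent of all the $Y_j$. Since these probabilities sum to one, we obtain the next result.

\begin{proposition}\label{prop:K}
For every routing, $\DF(\x)=\int_0^\infty\prod_jH_j\,dt$ and
\begin{equation}
\DL(\x)=\E\min_jY_j+\sum_j\frac{\Prob(J=j)}{\nu_j}.
\label{eq:L}
\end{equation}
Equivalently, for every real $D$,
\begin{equation}
\DL(\x)-D=\int_0^\infty G(t)\Big[1-\sum_jg_j(t)\Big(D-\frac1{\nu_j}\Big)\Big]dt .
\label{eq:LD}
\end{equation}
\end{proposition}

For example, take one source and two queues without losses, with $x_j=\mu_j=1$. Then $\DF=5/4$ and $\DL=21/16$. The latter is also the solution of the SHS equations of \cite{DA20}.

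We record one more consequence of Proposition~\ref{prop:one}. For $c\ge0$,
\begin{equation}
\E\min(A_j,c)=\frac{1-G_j(c)}{r_j}\ge\frac{1-e^{-r_jc}}{r_j}.
\label{eq:replace}
\end{equation}
Conditioning on the other queues, we see that $\E\min_jA_j$ does not increase when any of the $A_j$ are replaced, one at a time, by independent exponential variables with rates $r_j$. This is the classical argument of Marshall and Proschan for series systems \cite{MP70}.

\subsection{Average AoI Comparison}

\begin{theorem}\label{thm:given}
For $K$ preemptive M/M/1/1 queues and every routing,
$$
\DL(\x)\le\frac{K+3}{4}\,\DF(\x).
$$
For each $K$, the constant is best possible, even for a single source without losses.
\end{theorem}

\begin{proof}
The smallest term of the sum in \eqref{eq:L} is at most $1/\sum_j\nu_j=\E\min_jS_j$. As $\min_jY_j+\min_jS_j\le\min_jA_j$, this term and $\E\min_jY_j$ add up to at most $\DF$. There are at most $K-1$ other terms. Since $G_k\le H_k$ and $r_j/\nu_j\le1/4$, each of them satisfies
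$$
\frac{\Prob(J=j)}{\nu_j}=\frac{r_j}{\nu_j}\int_0^\infty H_j\prod_{k\ne j}G_k\,dt\le\frac{\DF}{4}.
$$

For tightness, let all $\gamma_j=0$, $x_1=1$, $\mu_1=1/\eta$, and $x_j=\mu_j=\eta$ for $j\ge2$. Then $\DF\le\E A_1=1/r_1=1+\eta$. By \eqref{eq:hazards}, $\sum_jg_j\le1+(K-1)\eta$, and $g_j/\nu_j\ge1/4$ for $j\ge2$. Hence \eqref{eq:LD} with $D=0$ gives
$$
\DL\ge\frac{1+(K-1)/4}{1+(K-1)\eta},
$$
and we let $\eta\to0$.
\end{proof}

\begin{remark}
For a single source and no buffer, the expression derived in the proof of \cite[Thm.~2]{DA20} is $(1+\sum_j\mu_j/x_j)/\sum_j\mu_j$. It tends to $1$ in the above example. It is therefore not an upper bound on $\DL$ for heterogeneous queues without buffer, and we do not use it below.
\end{remark}

\section{Upper Bound on the Value of Time Stamps for an Optimal Routing}
\label{sec:opt}

We now let source $1$ adapt its routing to the monitor. The following theorem, proved in Appendix~\ref{app:main}, is our main result.

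\begin{theorem}\label{thm:main}
For any number of preemptive M/M/1/1 queues, any service and loss rates, and any fixed routing of the other sources,
$$
\DL^*\le\sqrt{\frac8\pi}\;\DF^* .
$$
\end{theorem}

The constant has a simple heuristic explanation. Take many identical queues without losses and $\lambda\gg\mu$. With time stamps, the source can spread its updates so thinly that none is preempted. The age then has hazard rate close to $\lambda\mu t$ and mean close to $\sqrt{\pi/(2\lambda\mu)}$. Without time stamps, using $k$ queues gives an age close to $1/(k\mu)+k/\lambda$, whose minimum is $2/\sqrt{\lambda\mu}$. The theorem says that no heterogeneity, losses or finite-size effects can produce a larger ratio.

\subsection{Tightness of the Upper Bound}

\begin{proposition}\label{prop:tight}
Consider a single source with $\lambda=\sqrt K$ and $K$ preemptive M/M/1/1 queues without losses, each with rate $\mu=1/\sqrt K$. As $K\to\infty$, we have $\DF^*\to\sqrt{\pi/2}$ and $\DL^*\to2$.
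\end{proposition}

\begin{proof}
Under the uniform routing, $x_j=\mu$ and $\sum_jh_j(t)=t/(1+\mu t)$, which increases to $t$. By dominated convergence,
$$
\limsup_K\DF^*\le\int_0^\infty e^{-t^2/2}dt=\sqrt{\pi/2}.
$$

Now take $K\ge2$, any routing, and $D=2-2\mu$. Only the used queues with $\nu_j>1/D$ give positive terms in the sum in \eqref{eq:LD}. For these, $\nu_j=x_j+\mu\le x_j+\mu D\nu_j$. Using $g_j\le\mu$ and $D-1/\nu_j\le D^2\nu_j/4$, we get
$$
\sum_jg_j\Big(D-\frac1{\nu_j}\Big)\le\frac{\lambda\mu D^2}{4(1-\mu D)}=\frac{(1-\mu)^2}{(1-\mu)^2+\mu^2}\le1 .
$$
Thus $\DL^*\ge2-2/\sqrt K$. Both limits now follow from Theorem~\ref{thm:main}.
\end{proof}

In this example, the square-root rule of \cite[Sec.~IV-D]{DA20} selects the uniform routing. By \eqref{eq:L}, that routing has $\DL\ge\sqrt K/2$. In contrast, the limit $2$ is reached by sharing the traffic equally among $\lceil\sqrt K\,\rceil$ of the $K$ identical queues and leaving the others empty.

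\subsection{AoI Comparison with a Centralized System}
\label{sec:central}

The system of \cite{Y18} has both time stamps and state information. It is compared with probabilistic routing in \cite[Sec.~IV-C]{DA20}, for identical queues and $\lambda\to\infty$. We give a comparison that holds for all rates.

A \emph{centralized controller} observes the whole past. At any time, it can store or discard an update of source $1$, put it in service in any queue, or move it to another queue. A queue serves one update at a time, and an update in service in queue $j$ is still delivered at rate $\mu_j$ and lost at rate $\gamma_j$. Updates are not copied, so a lost update cannot be sent again. The monitor keeps the freshest update. Let $\DC^*$ be the infimum, over all such controllers, of
$$
\liminf_{R\to\infty}\frac1R\,\E\int_0^R(t-U(t))\,dt .
$$
We have $\DC^*\le\DF^*\le\DL^*$. The next result is proved in Appendix~\ref{app:central}.

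\begin{theorem}\label{thm:central}
Under the assumptions of Theorem~\ref{thm:main}, $\DL^*\le2\,\DC^*$.
\end{theorem}

A factor $2$ between static and dynamic control is familiar for the reward rate of loss systems \cite{LR10}. The example below is a throughput effect of that kind, and it is present even with time stamps. What Theorem~\ref{thm:central} adds is that giving up the time stamps as well does not increase the worst case.

\begin{proposition}\label{prop:tight2}
The constant of Theorem~\ref{thm:central} is best possible, even for a single source and identical queues with losses.
\end{proposition}

\begin{proof}
Let $\mu_j=1/K$, $\theta_j=\theta$ and $\lambda=K\theta$. Since $r_j$ is concave in $x_j$, every routing has $\sum_jr_j\le\theta/(2\theta+1/K)<1/2$. By \eqref{eq:replace}, $\DL^*\ge\DF^*\ge2$.

Let the controller send each update to an idle queue if there is one, and otherwise replace the oldest update. Its average age is $\E T$, where $T$ is the time from a fixed instant until an update generated after that instant is delivered. We have
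$$
\Prob(T>t)=\E\exp\Big(-\frac1K\int_0^tQ(u)\,du\Big),
$$
where $Q$ is the occupancy of an initially empty Erlang loss system with $K$ servers, arrival rate $K\theta$ and service rate $\theta$. As $\theta\to\infty$, the ergodic theorem gives $\Prob(T>t)\to e^{-(1-B_K)t}$, where $B_K$ is the Erlang blocking probability for $K$ servers and load $K$. Moreover $\Prob(T>t+u)\le\Prob(T>t)\Prob(T>u)$, so dominated convergence yields $\E T\to1/(1-B_K)$. Finally, $B_K\to0$ as $K\to\infty$.
\end{proof}

\subsection{Construction of the Routing}
\label{sec:construct}

Theorems~\ref{thm:main} and~\ref{thm:central} rest on the same routing. Choose the time unit so that the target age is $2$. Call a routing \emph{admissible} if $\nu_j\ge1/2$ for each used queue. From \eqref{eq:LD} and $g_j\ge r_j$, an admissible routing satisfies
\begin{equation}
W(\x):=\sum_j\mu_jx_j\frac{2\nu_j-1}{\nu_j^2}\ge1\ \Longrightarrow\ \DL(\x)\le2 .
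\label{eq:W}
\end{equation}
The function $W$ is not concave, because it penalizes the queues with small $\nu_j$. We remove this penalty by defining
$$
v_j(x)=\mu_jx\,\psi(x+m_j),\quad
\psi(\nu)=\begin{cases}1,&\nu\le1,\\ (2\nu-1)/\nu^2,&\nu\ge1.\end{cases}
$$
With $\nu=x+m_j$, we have $v_j'(x)=\mu_j$ for $\nu\le1$, and
\begin{equation}
v_j'(x)=\frac{\mu_j}{\nu^2}\Big[1+2m_j\Big(1-\frac1\nu\Big)\Big]\quad\text{for }\nu\ge1 .
\label{eq:vprime}
\end{equation}
For $\nu>1$, we get $v_j''=-2\mu_j(\nu+2m_j\nu-3m_j)/\nu^4\le0$, since $\nu\ge m_j$. Hence $v_j$ is increasing, concave and continuously differentiable.

We maximize $\sum_jv_j(x_j)$ over the routings, which is a water-filling problem. Appendix~\ref{app:main} shows that some maximizer has at most one used queue with $\nu_j<1$. The traffic of this queue is then either kept or moved to one other used queue. The proofs show that either one of these routings passes the test \eqref{eq:W}, or else $\DF^*\ge\sqrt{\pi/2}$ and $\DC^*\ge1$. A bisection on the target age therefore finds a routing that meets both guarantees to any desired accuracy.

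When the $m_j$ are small, \eqref{eq:vprime} makes $\nu_j$ approximately proportional to $\sqrt{\mu_j}$ on the used queues. In this regime the routing resembles the square-root rule of \cite{DA20}, with a threshold below which a queue receives nothing.

\subsection{Queues With Buffer}
\label{sec:buffer}

We finally consider the M/M/1/(N+1)* queues of \cite{DA20} with $N\ge1$. Such a queue has $N$ waiting places, serves in order of arrival and never interrupts a service. An arrival that finds it full replaces the last waiting update. We define $\DF^*$ and $\DL^*$ as before. A heavy load no longer shortens the time that a delivered update spends in service, and the bound of Theorem~\ref{thm:main} fails. The proof of the following result is in Appendix~\ref{app:buffer}.

\begin{theorem}\label{thm:buffer}
Fix $N\ge1$, and consider a single source and $K$ parallel M/M/1/(N+1)* queues without losses. For all rates, $\DL^*\le2(N+1)\sqrt K\,\DF^*$. If $\mu_j=1$ for all $j$, $\lambda=K$ and $K$ is large enough, then
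$$
\DL^*\ge\frac15\sqrt{\frac{K}{N+2}}\;\DF^* .
$$
\end{theorem}

\section{Conclusion}
\label{sec:conclusion}

We compared a monitor that keeps the last received update with one that keeps the freshest. For a Poisson source and parallel preemptive M/M/1/1 queues with fixed competing traffic, the worst-case ratio of average ages is $(K+3)/4$ for a given routing and $\sqrt{8/\pi}$ for optimal routing. It is $2$ against centralized control without copies. Preemption and a suitable routing can thus do most of the work of time stamps. With a fixed buffer, a single source and no losses, the worst-case ratio under optimal routing is of order $\sqrt K$.

We have not treated the joint optimization of several sources or non-exponential service times. For a single source and preemptive queues without losses, our results place the worst case of $\DL^*/\DC^*$ between $\sqrt{8/\pi}$ and $2$, and its exact value remains open.

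\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Multiplying all the rates by a constant divides all the average ages by that constant. It is therefore enough to prove that $\DL^*>2$ implies $\DF^*\ge\sqrt{\pi/2}$. Define
$$
\omega(\nu)=\begin{cases}1/(1+5\nu/16),&\nu\le3,\\ 8/(5\nu),&\nu>3.\end{cases}
$$
Part (a) of the next lemma is used here, and part (b) in Appendix~\ref{app:central}.

\begin{lemma}\label{lem:dual}
If $\DL^*>2$, there exist $q>0$ and $c_1,\dots,c_K\ge0$ such that $q\lambda+\sum_jc_j<1$ and, for every queue $j$,
\begin{itemize}
\item[(a)] $\mu_jx\,\omega(x+m_j)\le c_j+qx$ for all $x\ge0$;
\item[(b)] $\mu_j\le c_j+q(1+m_j)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the concave problem.} Let the routing $\y$ maximize $\sum_jv_j(y_j)$, and let $V$ be the maximum. There is a multiplier $p>0$ such that $v_j'(y_j)\le p$, with equality when $y_j>0$. Put $w_j=v_j(y_j)-py_j$. Then $V=p\lambda+\sum_jw_j$ and, by concavity,
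\begin{equation}
v_j(x)\le w_j+px\quad\text{for all }x\ge0 .
\label{eq:tangent}
\end{equation}
In particular $w_j\ge0$.

Call a queue with $y_j>0$ \emph{heavy} if $y_j+m_j\ge1$, and \emph{light} otherwise. A light queue has $\mu_j=p$. If two queues are light, move traffic from one to the other until one of them is unused or heavy. This preserves $V$ and the multiplier conditions. We may thus assume that at most one queue is light.

\emph{Step 2: rounding.} We find $\epsilon\ge0$ such that
\begin{gather}
V<1+\epsilon,\qquad \epsilon\le\min\Big(\frac1{25},\frac{5p}{16}\Big),\label{eq:eps1}\\
\epsilon\le\frac{p}{1+y_j+m_j}\quad\text{for every heavy }j.\label{eq:eps2}
\end{gather}
By \eqref{eq:W}, every admissible routing has $W<1$. If no queue is light, then $V=W(\y)<1$ and we take $\epsilon=0$.

Otherwise, let $i$ be the light queue, $\ell=y_i$ and $\sigma=y_i+m_i$. Then $\ell+p\le\sigma<1$. If no queue is heavy, then $V=p\ell\le1/4$ and we again take $\epsilon=0$. In the remaining case, we consider two kinds of admissible routings.

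First, we can move the traffic $\ell$ to a heavy queue $j$. Let $\nu=y_j+m_j$. By \eqref{eq:vprime}, $(\nu+u)^2v_j'(y_j+u)$ is nondecreasing in $u\ge0$. Hence $v_j$ grows by at least
$$
\int_0^\ell\frac{p\nu^2}{(\nu+u)^2}\,du=\frac{p\ell\nu}{\nu+\ell},
$$
while the term $v_i(\ell)=p\ell$ disappears. The new routing has
\begin{equation}
V-W\le\frac{p\ell^2}{\nu+\ell}.
\label{eq:move}
\end{equation}
Second, if $\sigma\ge1/2$, we can keep $\y$, for which
\begin{equation}
V-W=\frac{p\ell(1-\sigma)^2}{\sigma^2}.
\label{eq:keep}
\end{equation}
Let $\epsilon$ be the smallest right-hand side among all these options. Then $V<1+\epsilon$, and \eqref{eq:eps2} follows from \eqref{eq:move} and $\ell<1$.

If $\sigma\ge3/5$, we use \eqref{eq:keep} with $p\ell\le\sigma^2/4$ and $\ell\le\sigma$ to get
$$
\epsilon\le\frac{(1-\sigma)^2}{4}\le\frac1{25},\qquad
\epsilon\le\frac{p(1-\sigma)^2}{\sigma}\le\frac{4p}{15}.
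$$
If $\sigma<3/5$, we use \eqref{eq:move} with $\nu\ge1$ to get
$$
\epsilon\le p\ell^2\le\frac{4\sigma^3}{27}\le\frac4{125},\qquad
\epsilon\le\frac{p\ell^2}{1+\ell}\le\frac{9p}{40}.
$$
This proves \eqref{eq:eps1}. We set $q=p/(1+\epsilon)$ and $c_j=w_j/(1+\epsilon)$, so that $q\lambda+\sum_jc_j=V/(1+\epsilon)<1$.

\emph{Step 3: proof of (a).} For all $\nu>0$,
\begin{equation}
\frac{\psi(\nu)}{\omega(\nu)}\ge1+\min\Big(\frac1{25},\frac{5\nu}{16}\Big).
\label{eq:slack}
\end{equation}
Indeed, the ratio is $1+5\nu/16$ for $\nu\le1$. For $1\le\nu\le3$ it is $5/8+27/(16\nu)-1/\nu^2$, which is concave in $1/\nu$ and equals $21/16$ and $155/144$ at the endpoints. For $\nu>3$ it is $\frac58(2-1/\nu)>25/24$.

Let $x\ge0$ and $\nu=x+m_j$. If $\psi(\nu)\ge(1+\epsilon)\omega(\nu)$, then (a) follows from \eqref{eq:tangent}. Otherwise, \eqref{eq:eps1} and \eqref{eq:slack} give $5\nu/16<\epsilon$, so $\nu<\min(p,1)$. As $\mu_j\le\nu$,
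$$
\mu_j\omega(\nu)\le\frac{\nu}{1+5\nu/16}\le\frac{p}{1+5p/16}\le q,
$$
and (a) holds again.

\emph{Step 4: proof of (b).} We drop the index $j$. We must show that $(1+\epsilon)\mu\le w+p(1+m)$.

Suppose that the queue is not heavy, so that $p\ge v'(0)=\mu\psi(m)$. If $m\le1$, then $\mu\le p$, and $\epsilon\mu\le pm$ because $\epsilon\le p$ and $\mu\le m$. If $m>1$, then $p(1+m)\ge\mu(2m^2+m-1)/m^2\ge2\mu$. Both cases give the claim.

Suppose that the queue is heavy. Let $\nu=y+m\ge1$ and $d=y-m$. From \eqref{eq:vprime},
$$
\nu^3p=\mu\,[\nu^2-d(\nu-1)],\qquad \nu^3w=2\mu y^2(\nu-1).
$$
Expanding gives $w+p(1+m)=\mu(1+\Gamma)$, where
$$
\nu^3\Gamma=m\nu+(\nu-1)d(d-1).
$$
By \eqref{eq:eps2}, it suffices to show that $(1+\nu)\Gamma\ge p$. The bracket in the expression of $p$ is positive and $\mu\le m$, so
$$
\nu^3[(1+\nu)\Gamma-p]\ge m\nu+(\nu-1)\,d\,[(1+\nu)(d-1)+m].
$$
The last term is nonnegative if $d\ge1$. It is also nonnegative if $d\le0$, since $m\le\nu$. If $0<d<1$, then $\nu-1=2m+d-1\le2m$, and the last term is at least
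$$
-(\nu-1)(1+\nu)\,d(1-d)\ge-2m\cdot2\nu\cdot\tfrac14=-m\nu .
$$
This proves (b).
\end{proof}

We now assume that $\DL^*>2$ and fix any routing $\x$. Summing (a) over the queues gives $\sum_jb_j\omega(\nu_j)<1$. Define the concave function
$$
\tilde h(t)=\sum_{j:\,\nu_j\le3}\frac{b_jt}{1+\nu_jt/2}+\sum_{j:\,\nu_j>3}r_j .
$$
We apply \eqref{eq:replace} to the used queues with $\nu_j>3$ and \eqref{eq:hazards} to the other used queues. This yields
$$
\DF(\x)\ge\int_0^\infty\exp\Big(-\int_0^t\tilde h(u)\,du\Big)dt .
$$
Let $\tau=\sqrt{\pi/8}$. Since $\tau>5/8$,
$$
\tilde h(\tau)\le\tau\sum_jb_j\omega(\nu_j)<\tau .
$$
Let $a_0+a_1t$ be the tangent to $\tilde h$ at $\tau$, which lies above $\tilde h$. We use the inequality $e^{-z}\ge e^{-t^2/2}(1+t^2/2-z)$. The integrals of $1$, $t$ and $t^2/2$ against $e^{-t^2/2}$ on $[0,\infty)$ are $2\tau$, $1$ and $\tau$. Therefore
\begin{align*}
\DF(\x)&\ge\int_0^\infty e^{-t^2/2}\Big(1+\frac{t^2}2-a_0t-a_1\frac{t^2}2\Big)dt\\
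&=3\tau-\tilde h(\tau)>2\tau=\sqrt{\pi/2}.
\end{align*}
As $\x$ is arbitrary, the theorem is proved.

\section{Proof of Theorem~\ref{thm:central}}
\label{app:central}

By scaling, it is enough to prove that $\DL^*>2$ implies $\DC^*\ge1$. The age is at least the time since the last generation, so $\DC^*\ge1/\lambda$ and we may assume that $\lambda>1$. Take $q$ and $c_j$ from Lemma~\ref{lem:dual} and put $a=1-q\lambda$. Then $0<q<1$ and $0\le\sum_jc_j<a<1$. Part (b) reads
\begin{equation}
(1-q)\mu_j-q\gamma_j\le c_j+q .
\label{eq:b2}
\end{equation}

We use the standard representation of the age through the first delivery of a new update (see e.g. \cite{DKAN26}). Fix a controller and a time $s\ge0$. Call an update \emph{new} if it is generated after $s$, and let $s+T_s$ be the time of the first delivery of a new update. Let $Q(t)$ count the new updates generated by time $s+t$ and not lost in service. Updates that the controller stores or discards remain counted. Define
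$$
\phi(0)=1,\qquad \phi(k)=\frac{(1-q)^k}{1+aq}\quad(k\ge1),
$$
and $Z(t)=\phi(Q(t))\mathbf 1\{T_s>t\}$. We show that, before $T_s$, the expected rate of decrease of $Z$ is at most $1$, whatever the controller does.

If $Q=0$, this rate is
$$
\lambda(1-\phi(1))=\frac{1-a^2}{1+aq}\le1 .
$$
If $Q=k\ge1$, let $I$ be the set of queues that serve new updates, so that $|I|\le k$. The rate is
$$
\lambda[\phi(k)-\phi(k+1)]+\sum_{j\in I}\big(\mu_j\phi(k)-\gamma_j[\phi(k-1)-\phi(k)]\big).
$$
We have $\phi(k-1)\ge(1-q)^{k-1}/(1+aq)$, also for $k=1$. Using \eqref{eq:b2} and $q\lambda=1-a$, we bound the rate by
\begin{multline*}
\frac{(1-q)^{k-1}}{1+aq}\big[(1-a)(1-q)+a+kq\big]\\
=(1-q)^{k-1}\Big[1+\frac{(k-1)q}{1+aq}\Big]\le(1-q^2)^{k-1}\le1 .
\end{multline*}

The process $Z$ is bounded, has bounded jump rates and starts from $1$. Dynkin's formula thus gives $1-\E Z(u)\le\E\min(T_s,u)$ for $u>0$. In addition, $\E Z(u)\le\Prob(T_s>u)\le\E\min(T_s,u)/u$. Hence $\E\min(T_s,u)\ge u/(1+u)$.

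The age at time $t$ is at least the length of the set $\{s\in[0,t]:s+T_s>t\}$. By Fubini's theorem,
\begin{align*}
\E\int_0^R(t-U(t))\,dt&\ge\int_0^R\E\min(T_s,R-s)\,ds\\
&\ge R-\ln(1+R).
\end{align*}
Dividing by $R$ gives $\DC^*\ge1$.

\section{Proof of Theorem~\ref{thm:buffer}}
\label{app:buffer}

The queues are again independent. Let $A_j$ be the stationary age of the last update delivered by a used queue $j$, so that $\DF(\x)=\E\min_jA_j$. By stationarity, $A_j$ has the law of the time from a fixed instant until queue $j$ delivers an update generated after that instant. The first such update can only be replaced by a newer one, and it or its replacement is delivered within $N+1$ service completions. Therefore
\begin{equation}
\E A_j\le\frac1{x_j}+\frac{N+1}{\mu_j}.
\label{eq:buf}
\end{equation}

\emph{Upper bound.} Let $\mu=\max_j\mu_j$. If all the traffic goes to a fastest queue, the two monitors coincide. Thus $\DL^*\le1/\lambda+(N+1)/\mu$ by \eqref{eq:buf}.

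Under any routing, the stationary rate of service starts in queue $j$ is at most $\mu$. The event $A_j\le t$ requires a service to start and finish within the last $t$ time units. Hence $\Prob(A_j\le t)\le\int_0^t\mu\cdot\mu u\,du=\mu^2t^2/2$, and
$$
\DF^*\ge\int_0^\infty\Big(1-\frac{K\mu^2t^2}{2}\Big)^+dt=\frac{2\sqrt2}{3\mu\sqrt K}.
$$
Since also $\DF^*\ge1/\lambda$,
$$
\frac{\DL^*}{\DF^*}\le1+\frac{3}{2\sqrt2}(N+1)\sqrt K\le2(N+1)\sqrt K .
$$

\emph{Lower bound.} Let $\mu_j=1$ and $\lambda=K$, and fix any routing. Let $\rho_j$ be the delivery rate of queue $j$. Let $G_{-j}(u)$ be the probability that no other queue delivers in a given interval of length $u$, and put
$$
M(t)=\sum_j\rho_j\int_0^tG_{-j}(u)\,du .
$$
After a delivery, a queue makes no further delivery for a time $u$ with probability at least $e^{-u}$. By Campbell's formula, the probability that the most recent delivery took place within the last $t$ time units is thus at least $e^{-t}M(t)$. Consequently $M(t)\le e^t$.

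Suppose that the age without time stamps is at most $t$. Then, within the last $t$ time units, some queue delivered an update whose service time was at most $t$, and no other queue delivered afterwards. Services are never interrupted, so the service time of a typical delivered update is exponential with rate $1$. The expected number of such deliveries is therefore $(1-e^{-t})M(t)\le e^t-1$. It follows that
$$
\DL^*\ge\int_0^{\ln2}(2-e^t)\,dt=2\ln2-1 .
$$

Under the uniform routing, each queue has load $1$ and is empty with probability $1/(N+2)$. If it was empty $t$ time units ago and has since received and served an update, then $A_j\le t$. With $c=1/(4(N+2))$, we get
$$
\Prob(A_j\le t)\ge\frac{1-(1+t)e^{-t}}{N+2}\ge ct^2\quad\text{for }t\le1 .
$$
Splitting the integral of the tail at $t=1$ and using \eqref{eq:buf},
\begin{align*}
\DF^*&\le\int_0^1e^{-cKt^2}dt+e^{-c(K-1)}\,\E A_1\\
&\le\sqrt{\frac{\pi(N+2)}{K}}+(N+2)e^{-c(K-1)} .
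\end{align*}
The claim follows for large $K$, since $(2\ln2-1)/\sqrt\pi>1/5$.

\end{document}
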